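\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amssymb,mathtools,enumerate}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{pb}{\textbf{Problem}}
\newtheorem{rmk}{\textbf{Remark}}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf A Short Proof of Almost Global Attitude Synchronization
on $SO(3)$\\ over Trees Using Vector Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper revisits four attitude synchronization laws of Boughellaba,
Berkane and Tayebi: a leaderless law and a leader--follower law with constant
reference, each at the kinematic and dynamic levels. The agents communicate
over an undirected tree and measure, in their body frames, at least two common
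non-collinear constant vectors. At the dynamic level, each agent also damps
its own angular velocity. We give a short, self-contained proof that all four
closed loops are almost globally asymptotically stable. It rests on one
Lyapunov inequality. Integrating the inequality shows that every solution
converges, and expanding it to second order shows that almost no solution
converges to an undesired equilibrium. No Jacobian is computed, and no
invariance principle or invariant manifold theorem is used. The original
assumption that the weighting matrices have distinct eigenvalues is not needed.
\end{abstract}

\section{Introduction}
Rigid bodies that observe the same inertial directions can align themselves by
comparing their observations, without reconstructing their attitudes.
Boughellaba, Berkane and Tayebi \cite{BBT} showed that, on an undirected tree,
such feedback achieves almost global asymptotic stability. Their main result
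has four versions \cite[Theorems 1--4]{BBT}, according to whether there is a
leader and whether the input is an angular velocity or a torque.

The hard part is to show that the undesired equilibria attract only a set of
measure zero. In \cite{BBT}, the equilibria are found by combining LaSalle's
principle or Barbalat's lemma with earlier lemmas on a matrix-valued incidence
matrix and on the trace potential. Each of the four closed loops is then
linearized, its eigenvalues are located, and the stable manifold theorem is
applied. The torque laws also require Chetaev's theorem. To exclude zero
eigenvalues, the weighting matrices are assumed to have distinct eigenvalues.
This assumption persists in recent work on related control laws
\cite{Li,Afshari}. In \cite{Afshari}, for instance, an unstable eigenvalue is
extracted from the Jacobian by a continuity argument.

There is also a general approach. Koditschek \cite{Kod} transferred almost
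global convergence from gradient flows of Morse functions to damped mechanical
systems, and Morse potentials on trees of Lie groups are studied in
\cite{Seshan}. When equilibria are not isolated, as in a leaderless network,
the usual argument has three stages. Convergence to a point comes from the
\L{}ojasiewicz inequality for analytic functions \cite{Loj,HJ}. Next, the
linearization is shown to have an unstable eigenvalue; see \cite{MTG} for these
two stages on spheres. Finally, the center-stable manifold theorem is applied
on a countable cover \cite{PP}; see \cite{MB} for a recent extension.

The present proof replaces these stages by one elementary lemma. Under the
tree, measurement and gain assumptions of Section~\ref{s:problem}, our
contributions are the following:
\begin{enumerate}
\item We show that a single Lyapunov inequality yields both convergence to a
point and avoidance of strict saddles (Lemma~\ref{lem}).
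\item We verify this inequality directly for the kinematic laws, and extend it
to the torque laws by adding kinetic energy and a cross term. This proves all
the assertions of \cite[Theorems 1--4]{BBT}.
\item With no extra step, the proof allows repeated eigenvalues in the
weighting matrices, and shows that every solution converges exponentially to
an equilibrium.
\end{enumerate}

Several ingredients are borrowed. Bounding the length of a solution by its loss
of energy is \L{}ojasiewicz's idea \cite{Loj}, and the cross term is classical
\cite{Kod,HJ}. Evaluating an indefinite quadratic form on the difference of two
solutions is the method of cone conditions \cite{Zgl}, also used in dominance
analysis \cite{FS}. The countable cover is as in \cite{PP}. Writing the trace
potential as a quadratic form in a quaternion goes back to Davenport
(see \cite{SO}) and is also used in \cite{Afshari}. What shortens the proof is
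the observation that the inequality giving convergence already contains the
cone condition. None of the cited results is used in the proofs.

Section~\ref{s:prelim} fixes the notation and states the lemma.
Section~\ref{s:problem} recalls the control laws, Section~\ref{s:main} states
the theorems, and Section~\ref{s:concl} concludes. The appendices contain the
proofs.

\section{Preliminaries}\label{s:prelim}

\subsection{Notations}
For $x,y\in\mathbb{R}^3$, write $[x]^\times y=x\times y$. The rotation of angle
$\theta$ about a unit vector $v$ is $\mathcal{R}(\theta,v)$. We give $SO(3)$
the metric in which the tangent vector $R[\omega]^\times$ has length
$\|\omega\|$, and use product metrics on products. The quaternion map
\begin{equation}\label{quat}
q=(q_0,\mathbf{q})\mapsto
I_3+2q_0[\mathbf{q}]^\times+2\big(\mathbf{q}\mathbf{q}^\top
-\|\mathbf{q}\|^2I_3\big)
\end{equation}
is a local diffeomorphism from the unit sphere $\mathbb{S}^3$ onto $SO(3)$. It
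doubles lengths and sends $(\cos\frac\theta2,\,v\sin\frac\theta2)$ to
$\mathcal{R}(\theta,v)$.

A \textit{strict saddle} of a smooth function is a critical point at which the
Hessian is negative in some direction. The Hessian may be singular. A set of
equilibria is called \textit{unstable} if it has a neighborhood that is left by
solutions starting arbitrarily close to any prescribed point of the set. This
implies Lyapunov instability of the set and of each of its points. A set is
\textit{almost globally asymptotically stable} if it is asymptotically stable
and attracts all initial conditions outside a null set, that is, a set of
measure zero. A solution converges \textit{exponentially} if its distance to
its limit is $O(e^{-\alpha t})$ for some $\alpha>0$, where the implied constant
may depend on the solution.

\subsection{Graph Theory}
Throughout, $\mathcal{G}$ is an undirected tree on
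$\mathcal{V}=\{1,\dots,N\}$, $N\ge2$. The neighbors of $i$ form the set
$\mathcal{N}_i$, and $\mathcal{L}\succeq0$ is the Laplacian matrix. We root the
tree at agent~$1$ and denote the parent of agent $i\ge2$ by $p(i)$. Each edge
then occurs exactly once among the pairs $\{p(i),i\}$, $i\geq 2$.

\subsection{A Lyapunov Criterion}
\begin{lem}\label{lem}
Let $\dot z=F(z)$ be a smooth system on a Riemannian manifold, and let $W$ be a
smooth function with compact sublevel sets. Assume that:
\begin{enumerate}[a)]
\item For some $c>0$ and some finite set $\Lambda\subset\mathbb{R}$, one has
everywhere
\begin{equation}\label{key}
\dot W\le -c\,\big(\|F\|^2+\dist(W,\Lambda)\big).
\end{equation}
\item The set of equilibria is $\mathcal{Z}_0\cup\mathcal{Z}_1$, where $W=0$ on
$\mathcal{Z}_0$ and $\mathcal{Z}_1$ consists of strict saddles of $W$.
\end{enumerate}
Then every solution converges exponentially to an equilibrium, $\mathcal{Z}_1$
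is unstable, and $\mathcal{Z}_0$ is almost globally asymptotically stable.
\end{lem}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

\section{Problem Statement}\label{s:problem}
Agent $i$ has attitude $R_i\in SO(3)$, body-frame angular velocity $\omega_i$,
and a constant symmetric inertia matrix $J_i\succ0$. Its motion obeys
\begin{align}
\dot R_i&=R_i[\omega_i]^\times,\label{kin}\\
J_i\dot\omega_i&=-[\omega_i]^\times J_i\omega_i+\tau_i.\label{dyn}
\end{align}
It measures $b^i_\ell=R_i^\top a_\ell$, where $a_1,\dots,a_n$ are constant unit
vectors, at least two of which are non-collinear. A leader, if present, is
agent~$1$. It also knows $b^r_\ell=R_r^\top a_\ell$ for a constant reference
$R_r\in SO(3)$. All four laws of \cite{BBT} are built from
\begin{equation}\label{u}
u_i=\frac{k_R}{2}\sum_{j\in\mathcal{N}_i}\sum_{\ell=1}^n
\rho_\ell\,b^j_\ell\times b^i_\ell
+\frac{k_i}{2}\sum_{\ell=1}^n\bar\rho_\ell\,b^r_\ell\times b^i_\ell,
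\end{equation}
where $k_R,\rho_\ell,\bar\rho_\ell>0$, $k_1\ge0$, and $k_i=0$ for $i\ge2$. The
leader--follower case is $k_1>0$. The leaderless case is $k_1=0$, in which we
fix $R_r$ arbitrarily.

Define the attitude errors and weighting matrices
\begin{align*}
\bar R_1&=R_rR_1^\top,&
A_1&=k_1\textstyle\sum_\ell\bar\rho_\ell\,a_\ell a_\ell^\top,\\
\bar R_i&=R_{p(i)}R_i^\top,&
A_i&=k_R\textstyle\sum_\ell\rho_\ell\,a_\ell a_\ell^\top\quad(i\ge2).
\end{align*}
Let $\mathcal{I}=\mathcal{V}$ if $k_1>0$, and
$\mathcal{I}=\mathcal{V}\setminus\{1\}$ if $k_1=0$. With
$R=(R_1,\dots,R_N)$, the desired set is
\[
\mathcal{A}=\{R\in SO(3)^N:\ \bar R_i=I_3\text{ for all }i\in\mathcal{I}\}.
\]
On $\mathcal{A}$ all attitudes agree, and they equal $R_r$ if $k_1>0$. Let
$\Upsilon\supset\mathcal{A}$ be the set of $R$ such that each $\bar R_i$,
$i\in\mathcal{I}$, is either $I_3$ or a half-turn $\mathcal{R}(\pi,v)$ about a
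unit eigenvector $v$ of $A_i$.

\begin{pb}[Kinematics]\label{pb1}
Show that $\mathcal{A}$ is almost globally asymptotically stable for
\eqref{kin} under $\omega_i=u_i$.
\end{pb}

\begin{pb}[Dynamics]\label{pb2}
Show that $\mathcal{A}\times\{0\}$ is almost globally asymptotically stable for
\eqref{kin}--\eqref{dyn} under
\begin{equation}\label{torque}
\tau_i=[\omega_i]^\times J_i\omega_i+u_i-k_\omega\omega_i
-\bar k_\omega\sum_{j\in\mathcal{N}_i}(\omega_i-\omega_j),
\end{equation}
where $k_\omega>0$ and $\bar k_\omega\ge0$.
\end{pb}

\section{Leaderless and Leader--Follower Attitude Synchronization}
\label{s:main}
The assumptions of Section~\ref{s:problem} are in force throughout. The
matrices $A_i$ may have repeated eigenvalues.

\subsection{Synchronization at the kinematic level}
The first theorem solves Problem~\ref{pb1} and contains
\cite[Theorems 1 and 3]{BBT}.

\begin{thm}\label{thm1}
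Let $\mathcal{G}$ be an undirected tree, and let at least two of the $a_\ell$
be non-collinear. Consider \eqref{kin} on $SO(3)^N$ with $\omega_i=u_i$, for
any $k_1\ge0$. Then:
\begin{enumerate}[i)]
\item The set of equilibria is $\Upsilon$, and every solution converges
exponentially to one of its points.
\item The set $\Upsilon\setminus\mathcal{A}$ is unstable.
\item The set $\mathcal{A}$ is almost globally asymptotically stable.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:1}.
\end{proof}

The closed loop is a gradient flow. On a tree, the errors $\bar R_i$ are
independent coordinates, and the potential is a sum with one term for each
$i\in\mathcal{I}$. Each term is the Rayleigh quotient of a symmetric $4\times4$
matrix, for which the hypotheses of Lemma~\ref{lem} can be checked by hand.

\subsection{Synchronization at the dynamic level}
The second theorem solves Problem~\ref{pb2} and contains
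\cite[Theorems 2 and 4]{BBT}.

\begin{thm}\label{thm2}
Let $\mathcal{G}$ be an undirected tree, and let at least two of the $a_\ell$
be non-collinear. Consider \eqref{kin}--\eqref{dyn} on
$SO(3)^N\times\mathbb{R}^{3N}$ with the torque \eqref{torque}, for any
$k_1\ge0$, $k_\omega>0$ and $\bar k_\omega\ge0$. Then:
\begin{enumerate}[i)]
\item The set of equilibria is $\Upsilon\times\{0\}$, and every solution
converges exponentially to one of its points.
\item The set $(\Upsilon\setminus\mathcal{A})\times\{0\}$ is unstable.
\item The set $\mathcal{A}\times\{0\}$ is almost globally asymptotically
stable.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:2}.
\end{proof}

For the leaderless solutions that synchronize, exponential convergence to a
constant attitude is also obtained in a revised version of \cite{BBT}
(Corollaries 1 and 2). The case $k_\omega=0$, for which
\cite[Proposition 1]{BBT} gives local synchronization, is a separate result and
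is not treated here.

\begin{rmk}
The theorems of \cite{BBT} are stated in the errors $\bar R_i$,
$i\in\mathcal{I}$, up to relabeling and transposition. To pass to that form,
note that
\begin{equation}\label{Phi}
\Phi:R\mapsto(\bar R_1,\dots,\bar R_N)
\end{equation}
is a diffeomorphism of $SO(3)^N$. Indeed, its inverse is computed from the root
outward by $R_1=\bar R_1^\top R_r$ and $R_i=\bar R_i^\top R_{p(i)}$. With a
leader, the two forms are therefore equivalent. Without a leader, \cite{BBT}
omits the coordinate $\bar R_1$. This coordinate ranges over a compact factor
and is unconstrained in $\mathcal{A}$ and $\Upsilon$, so convergence, stability
and instability carry over.

As for null sets, the leaderless kinematic loop is invariant under
$(R_i)_i\mapsto(R_iS)_i$, $S\in SO(3)$, which moves $\bar R_1$ arbitrarily and
fixes the other errors. Its exceptional set thus has the form $SO(3)\times E$,
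and $E$ is null by Fubini's theorem. In the leaderless dynamic loop, the
equations for the errors and velocities still involve the absolute attitudes,
so an initial condition means a full state $(R,\omega)$, as in
Theorem~\ref{thm2}.
\end{rmk}

\section{Conclusions}\label{s:concl}
The four almost global stability theorems of \cite{BBT} for undirected trees
follow from the single inequality \eqref{key}, without spectral analysis of the
closed loops and without distinct eigenvalues of the weighting matrices. The
tree is used only to make the errors independent coordinates. On a graph with
cycles the errors are constrained, and the critical points would require a
different analysis.

\appendices

\section{Proof of Lemma \ref{lem}}\label{app:lem}

\textit{Convergence.} A solution stays in a compact sublevel set, so it exists
for all $t\ge0$, and $W$ decreases along it to a limit $w$. One has
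$w\in\Lambda$, since otherwise \eqref{key} would eventually keep $\dot W$ below
a negative constant. Hence $\dist(W,\Lambda)=W-w$ for large $t$, and
\eqref{key} gives $W-w=O(e^{-ct})$. By the Cauchy--Schwarz inequality and
\eqref{key},
\[
\int_t^{t+1}\|\dot z\|\,ds\le\Big(\frac{W(z(t))-w}{c}\Big)^{1/2}
=O(e^{-ct/2}).
\]
Summing over unit intervals, the length remaining after time $t$ is
$O(e^{-ct/2})$. The solution therefore converges exponentially to a point,
which is necessarily an equilibrium.

\textit{Stability and instability.} By \eqref{key}, $\dot W=0$ forces $F=0$ and
$W\in\Lambda$. Thus $W\in\Lambda$ at every equilibrium, and every global
minimizer of $W$ is an equilibrium. A minimizer is not a strict saddle, so
$W\ge0$, $\mathcal{Z}_0=W^{-1}(0)$ and $0\in\Lambda$. Choose $\gamma>0$ such
that distinct elements of $\Lambda$ are at least $2\gamma$ apart.

The sets $\{W<s\}$, $0<s\le\gamma$, are forward invariant and form a
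neighborhood base of $\mathcal{Z}_0$. In them $w=0$, so $\mathcal{Z}_0$ is
asymptotically stable. Arbitrarily close to any $z^*\in\mathcal{Z}_1$ there are
points with $W(z^*)-\gamma<W<W(z^*)$. Their solutions have
$w\le W(z^*)-2\gamma$ and so cross the level $W(z^*)-\gamma$. They thereby
leave the neighborhood $\{\dist(W,\Lambda)<\gamma\}$ of $\mathcal{Z}_1$, which
proves instability.

\textit{The basin of $\mathcal{Z}_1$ is null.} Fix $z^*\in\mathcal{Z}_1$. In
coordinates centered at $z^*$ and orthonormal there, write
\[
F(z)=Lz+O(\|z\|^2),\quad W(z)=w^*+z^\top Pz+O(\|z\|^3),
\]
with $w^*\in\Lambda$ and $P$ symmetric. Near $z^*$ one has
$\dist(W,\Lambda)=|W-w^*|\ge w^*-W$, so \eqref{key} gives
$\dot W\le c(W-w^*)-c\|F\|^2$. Comparing the terms of order two,
\begin{equation}\label{quad}
2z^\top PLz\le c\,z^\top Pz-c\|Lz\|^2\quad\text{for all }z.
\end{equation}
Take a unit vector $v$ with $v^\top Pv<0$. Choose $0<\eta<c^2$ so small that
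the form $Q(z)=z^\top Pz+\eta\|z\|^2$ satisfies $Q(v)<0$.

Let $\delta(t)$ be the difference of two solutions that stay, for all $t\ge0$,
in the closed coordinate ball $\mathbb{B}$ of radius $r$ about $z^*$. The mean
value inequality gives $\dot\delta=L\delta+O(r\|\delta\|)$. Using \eqref{quad}
and then completing the square,
\begin{align*}
&\tfrac{d}{dt}Q(\delta)-c\,Q(\delta)\\
&\quad\le-c\|L\delta\|^2+2\eta\,\delta^\top L\delta-c\eta\|\delta\|^2
+O(r)\|\delta\|^2\\
&\quad\le\big(\eta^2/c-c\eta+O(r)\big)\|\delta\|^2.
\end{align*}
Since $\eta<c^2$, we can fix $r>0$ so that the last coefficient is negative.
Then $Q(\delta(t))\le e^{ct}Q(\delta(0))$. As $\delta$ is bounded, this forces
$Q(\delta(0))\ge0$, so $\delta(0)$ is not a nonzero multiple of $v$.

Consequently, the closed set $T$ of points whose forward solutions stay in
$\mathbb{B}$ meets each line parallel to $v$ at most once. By Fubini's theorem,
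$T$ is null.

By second countability, the interiors of countably many of these balls cover
$\mathcal{Z}_1$. A solution converging to a point of $\mathcal{Z}_1$ lies in
one of the corresponding sets $T$ at some integer time $m$. The time-$m$ map of
the flow is a diffeomorphism onto an open set, so the preimage of $T$ under it
is null. The basin of $\mathcal{Z}_1$ is thus contained in a countable union of
null sets. Every other solution converges to a point of $\mathcal{Z}_0$.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm1}}\label{app:1}
Stack the $u_i$ and the $\omega_i$ into $u,\omega\in\mathbb{R}^{3N}$, and
consider the potential of \cite{BBT}, scaled as
\[
U(R)=\sum_{i\in\mathcal{I}}f_i(\bar R_i),\qquad
f_i(Y)=\tfrac12\tr\big(A_i(I_3-Y)\big).
\]
An edge $\{i,j\}$ contributes
$\frac{k_R}{2}\sum_\ell\rho_\ell(1-b^j_\ell\cdot b^i_\ell)$ to $U$, and the
leader contributes
$\frac{k_1}{2}\sum_\ell\bar\rho_\ell(1-b^r_\ell\cdot b^1_\ell)$. Since
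\eqref{kin} gives $\dot b^i_\ell=b^i_\ell\times\omega_i$, we have
\begin{equation}\label{Udot}
\dot U=-u^\top\omega\quad\text{for every }\omega.
\end{equation}
Hence $\omega=u$ is the negative gradient flow of $U$, and
$\|\nabla U\|=\|u\|$.

\textit{One term.} Fix $i\in\mathcal{I}$, and let $f=f_i$ and
$B=\tr(A_i)I_3-A_i$. The form $y^\top By$ is a positive combination of the
$\|a_\ell\times y\|^2$, so $B\succ0$ by non-collinearity. Substituting
\eqref{quat} gives
\[
f=q^\top Kq,\qquad K=\diag(0,B).
\]
The gradient of this function on $\mathbb{S}^3$ is $2(Kq-fq)$. Since
\eqref{quat} doubles lengths, the gradient on $SO(3)$ has norm
$\|\nabla f\|=\|Kq-fq\|$.

The critical points therefore come from the unit eigenvectors of $K$. These are
$\pm(1,0)$, which give $I_3$, and $(0,v)$ with $v$ a unit eigenvector of $A_i$,
which gives $\mathcal{R}(\pi,v)$. Each such half-turn is a strict saddle,
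because
\[
f(\mathcal{R}(\theta,v))=(v^\top Bv)\sin^2(\theta/2)
\]
has negative second derivative at $\theta=\pi$.

Now let $q\in\mathbb{S}^3$ be arbitrary, with coordinates $y_1,\dots,y_4$ in an
orthonormal eigenbasis of $K$. Let $\mu_1,\dots,\mu_4$ be the eigenvalues,
$\Lambda_i$ the set they form, and $g$ the least gap between distinct ones. If
$\mu\in\Lambda_i$ is nearest to $f=\sum_m\mu_my_m^2$, then
$|\mu_m-\mu|\le2|\mu_m-f|$ for every $m$. Also
$g|\mu_m-\mu|\le(\mu_m-\mu)^2$. Hence
\begin{align}
g\dist(f,\Lambda_i)&=g\,\Big|\sum_m(\mu_m-\mu)y_m^2\Big|
\le\sum_m(\mu_m-\mu)^2y_m^2\nonumber\\
&\le4\sum_m(\mu_m-f)^2y_m^2=4\|\nabla f\|^2.\label{one}
\end{align}

\textit{The sum.} After the diffeomorphism \eqref{Phi}, the terms of $U$ depend
on separate variables. So $U$ is critical exactly when every term is critical,
that is, on $\Upsilon$. It vanishes on $\mathcal{A}$. Each point of
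$\Upsilon\setminus\mathcal{A}$ is a strict saddle, as is seen by varying the
angle of one half-turn and fixing the other errors.

Let $\Lambda$ be the finite set of sums $\sum_{i\in\mathcal{I}}\lambda_i$ with
$\lambda_i\in\Lambda_i$. A diffeomorphism of a compact manifold changes
gradient norms by at most a bounded factor. Summing \eqref{one} therefore
gives constants $C_0,C$ such that
\begin{equation}\label{sum}
\dist(U,\Lambda)\le C_0\sum_{i\in\mathcal{I}}\|\nabla f_i(\bar R_i)\|^2
\le C\|u\|^2 .
\end{equation}
In closed loop, $\dot U=-\|u\|^2=-\|F\|^2$, so \eqref{key} holds with $W=U$ and
$c=1/(1+C)$. Lemma~\ref{lem}, with $\mathcal{Z}_0=\mathcal{A}$ and
$\mathcal{Z}_1=\Upsilon\setminus\mathcal{A}$, gives items i)--iii).
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm2}}\label{app:2}
Let $\mathbf{J}=\diag(J_1,\dots,J_N)$ and
$D=k_\omega I_{3N}+\bar k_\omega\mathcal{L}\otimes I_3$, so that
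$D\succeq k_\omega I_{3N}$. The closed loop consists of \eqref{kin} and
\[
\mathbf{J}\dot\omega=u-D\omega .
\]
Its equilibria are given by $u=\omega=0$, so they form $\Upsilon\times\{0\}$.
For $\epsilon>0$, set
\[
W=U+\tfrac12\omega^\top\mathbf{J}\omega-\epsilon\,u^\top\mathbf{J}\omega .
\]
The function $u$ is smooth on the compact manifold $SO(3)^N$, so it is bounded
together with its derivative. Hence $W$ has compact sublevel sets, and
$\|\dot u\|$ is at most a constant times $\|\omega\|$. From \eqref{Udot} and
$u^\top D\omega\le\frac12\|u\|^2+\frac12\|D\omega\|^2$, we get
\begin{align*}
\dot W&=-\omega^\top D\omega-\epsilon\|u\|^2+\epsilon\,u^\top D\omega
-\epsilon\,\dot u^\top\mathbf{J}\omega\\
&\le-(k_\omega-\epsilon C_1)\|\omega\|^2-\tfrac{\epsilon}{2}\|u\|^2,
\end{align*}
where $C_1>0$ does not depend on $\epsilon$. Fix $\epsilon<k_\omega/C_1$. In
view of \eqref{sum}, both
\begin{align*}
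\|F\|^2&=\|\omega\|^2+\|\mathbf{J}^{-1}(u-D\omega)\|^2,\\
\dist(W,\Lambda)&\le\dist(U,\Lambda)+|W-U|
\end{align*}
are at most a constant times $\|u\|^2+\|\omega\|^2$. This proves \eqref{key}.

Finally, $W-U$ is a quadratic form in $(u,\omega)$, so every equilibrium is a
critical point of $W$. Since $W(R,0)=U(R)$, the function $W$ vanishes on
$\mathcal{Z}_0=\mathcal{A}\times\{0\}$ and has a strict saddle at each point of
$\mathcal{Z}_1=(\Upsilon\setminus\mathcal{A})\times\{0\}$. Lemma~\ref{lem}
gives items i)--iii). \hfill$\blacksquare$

\end{document}
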